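# Normalized eigenvalues of an elliptical Wishart matrix and lower bounds for recovering the population spectrum in rank two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of an elliptical Wishart matrix, divided by their sum, have a distribution that does not depend on the generator. We ask whether it determines the spectrum of the $m\times m$ scale matrix up to a factor. With $n\ge3$ degrees of freedom it always does. With $n=2$, counterexamples exist if and only if $m$ is even and at least eight. A scale matrix with an eigenvalue of odd multiplicity is never a counterexample. For $m\le9$ there is exactly one exceptional pair, built from the real root of $q^3=q+1$. We also bound the minimax risk, over all generators and for bounded condition number, of estimating the spectrum up to a factor from the eigenvalues of $N$ independent matrices. It is of order $N^{-1/(2m)}$ for $n\ge3$, and at least of order $N^{-1/(4m-4)}$ for $n=2$. For $n=2$ and even $m\ge8$, it does not tend to zero once condition numbers up to four are allowed.

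## 1. Introduction

Exact eigenvalue distributions of Wishart matrices were first obtained for normal populations, as in Sugiyama [17]. Caro-Lopera et al. [3] treated the extreme eigenvalues under elliptical models, and Shimizu and Hashiguchi [14] treated singular Wishart matrices. Shinozaki et al. [15] combined the two settings. They expressed the joint density of the eigenvalues and the distribution of the largest one as series involving the scale matrix $\Sigma$ and all derivatives of the generator $h$.

These formulas are exact, but they require $h$, which is seldom known. Dividing by the trace removes $h$; see Ayadi et al. [1] for the underlying stochastic representation. The question is how much information about $\Sigma$ is lost. If eigenvectors are also observed, $\Sigma$ can be recovered up to a factor without knowing $h$ (Tyler [19], Dürre et al. [4]). For eigenvalues alone, the question reduces to one about ratios of independent, identically distributed variables. Steck [16] and Laha [6] showed that one ratio need not determine the parent distribution, whereas Kotlarski [5] obtained a characterization from two ratios among three variables. These results do not decide whether one ratio suffices among quadratic forms in normal variables, which is what the rank-two case requires. In convex geometry, Petrov and Tarasov [11] determined a three-dimensional ellipsoid from its intrinsic volumes, and Thom [18] constructed non-congruent convex bodies with equally distributed planar sections. We know of no earlier example of non-similar ellipsoids whose planar projections have equally distributed shapes.

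In this study, we determine how far the distribution theory of [15] can be freed from the generator without losing the population spectrum. Section 2 reduces the problem to Mellin transforms and settles $n\ge3$ by Kotlarski's argument. Section 3 contains the main results, which concern $n=2$. There we construct counterexamples in every even dimension $m\ge8$, prove that no other dimension has any, and show that the example for $m=8$ is unique. Section 4 gives minimax bounds, and Section 5 checks the smallest example numerically. We do not classify the counterexamples for even $m\ge10$, and we do not claim that the exponent $1/(4m-4)$ is optimal.

## 2. Normalized eigenvalues and the function $M_\Sigma$

Let $m\ge2$, and let the $m\times n$ matrix $X$ have density $|\Sigma|^{-n/2}h(\operatorname{tr}\Sigma^{-1}XX^\top)$, where $\Sigma>0$. No smoothness of $h$ is assumed. We write $W=XX^\top\sim\mathcal{EW}_m(n,\Sigma;h)$. Let $\mathbb P_{\Sigma,h}$ be the distribution of its eigenvalues $\ell_1\ge\dots\ge\ell_m\ge0$, and put
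$$U=\operatorname{diag}(\ell_1,\dots,\ell_m)/\operatorname{tr}W.$$

In polar coordinates, $Y=X/(\operatorname{tr}W)^{1/2}$ has density
$$|\Sigma|^{-n/2}(\operatorname{tr}\Sigma^{-1}YY^\top)^{-mn/2}\tag{1}$$
with respect to the uniform distribution on the unit sphere. Hence the distribution $\mathbb U_\Sigma$ of $U$ is free of $h$, and
$$\frac{d\mathbb U_\Sigma}{d\mathbb U_{I_m}}(U)=|\Sigma|^{-n/2}\int_{O(m)}(\operatorname{tr}\Sigma^{-1}HUH^\top)^{-mn/2}(dH).\tag{2}$$
For $n=1$ the matrix $U$ is constant, so we take $n\ge2$. For $n=2$, observing $U$ is the same as observing $\ell_1/\operatorname{tr}W$.

We call $\Sigma$ and $\tilde\Sigma$ *equivalent*, and write $\Sigma\simeq\tilde\Sigma$, if $\tilde\Sigma=cH\Sigma H^\top$ for some $c>0$ and $H\in O(m)$. Equivalent matrices have the same $\mathbb U_\Sigma$. A tilde always marks an object associated with $\tilde\Sigma$.

Let $\sigma_1>\dots>\sigma_r$ be the distinct eigenvalues of $\Sigma$, with multiplicities $2\alpha_1,\dots,2\alpha_r$. For $z\sim N_m(0,I_m)$, put $Q=z^\top\Sigma z/2$ and
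$$L(y)=\mathrm Ee^{-yQ}=\prod_{j=1}^r(1+\sigma_jy)^{-\alpha_j},\qquad M(s)=M_\Sigma(s)=\mathrm EQ^s\quad(\operatorname{Re}s>-m/2).$$
The distribution of $Q$ determines the spectrum through $L$. By Fubini's theorem,
$$-\int_0^\infty y^{-it}L'(y)\,dy=\Gamma(1-it)M(it),\qquad t\in\mathbb R.\tag{3}$$

**Theorem 1.** *We have $\mathbb U_\Sigma=\mathbb U_{\tilde\Sigma}$ if and only if $\prod_{j=1}^nM(it_j)=\prod_{j=1}^n\tilde M(it_j)$ for all real $t_1,\dots,t_n$ with sum zero.*

*Proof.* The distribution of $J=X^\top X/\operatorname{tr}W$ is invariant under conjugation by $O(n)$, so it determines and is determined by $\mathbb U_\Sigma$. By the same invariance, $\mathrm E\exp(i\operatorname{tr}TJ)$ is unchanged when the symmetric matrix $T$ is diagonalized. Thus the distribution of $J$ is determined by that of its diagonal.

We may take $X$ normal. The diagonal is then $(Q_1,\dots,Q_n)/\sum_jQ_j$, where the $Q_j$ are independent copies of $Q$. This is a one-to-one function of $(\log(Q_j/Q_n))_{j<n}$, whose characteristic function is the stated product. ∎

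The next result is an instance of the argument of Kotlarski [5].

**Corollary 2.** *If $n\ge3$ and $\mathbb U_\Sigma=\mathbb U_{\tilde\Sigma}$, then $\Sigma\simeq\tilde\Sigma$.*

*Proof.* Near zero, $\psi(t)=\log M(it)-\log\tilde M(it)$ satisfies
$$\psi(s)+\psi(t)+\psi(-s-t)=0.\tag{4}$$
Differentiation in $s$ shows that $\psi'$ is constant. By analyticity, $M(s)=c^s\tilde M(s)$ for some $c>0$, so $Q$ is distributed as $c\tilde Q$. ∎

When the generator is arbitrary, the trace does not help to separate two scale matrices. Write $\mathrm{TV}$ for the total variation distance, and let $h_\rho$ be the generator of the matrix-variate $t$ model with $\rho$ degrees of freedom used in [15].

**Theorem 3.** *For every $N\ge1$,*
$$\inf_{h,\tilde h}\mathrm{TV}(\mathbb P_{\Sigma,h}^{N},\mathbb P_{\tilde\Sigma,\tilde h}^{N})=\lim_{\rho\to0}\mathrm{TV}(\mathbb P_{\Sigma,h_\rho}^{N},\mathbb P_{\tilde\Sigma,h_\rho}^{N})=\mathrm{TV}(\mathbb U_\Sigma^{N},\mathbb U_{\tilde\Sigma}^{N}).$$

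*Proof.* The last quantity is a lower bound for the others because $U$ is a function of the eigenvalues.

Under $h_\rho$ we have $W=e^\xi W_0$, where $W_0$ is an ordinary Wishart matrix and $\xi=-\log(\chi^2_\rho/\rho)$ is independent of $W_0$. With $a=\rho/2$, the density of $\xi$ is unimodal with maximum $a^ae^{-a}/\Gamma(a)\le a$. Shifting $\xi$ by $c$ therefore changes its distribution by at most $a|c|$ in total variation.

Conditioning on $W_0$, we find that the distribution of $(U,\log\operatorname{tr}W)$ is within $a\,\mathrm E|\log\operatorname{tr}W_0|$ of the product of $\mathbb U_\Sigma$ and the distribution of $\xi$. The same holds for $\tilde\Sigma$. For $N$ copies these errors are multiplied by at most $N$, and they vanish as $\rho\to0$. ∎

## 3. Elliptical Wishart matrices of rank two

In this section $n=2$. By Theorem 1 and analyticity, $\mathbb U_\Sigma=\mathbb U_{\tilde\Sigma}$ is equivalent to
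$$M(s)M(-s)=\tilde M(s)\tilde M(-s),\qquad|\operatorname{Re}s|<m/2.\tag{5}$$
We call $\{\Sigma,\tilde\Sigma\}$ an *exceptional pair* if (5) holds and $\Sigma\not\simeq\tilde\Sigma$.

Our examples reflect one factor of $M$. This is the standard device for homometric sets; see Rosenblatt and Seymour [12]. The difficulty is that both products must be Mellin transforms of quadratic forms. We achieve this with a mixture identity that is a form of Boehm's knot insertion formula [2].

**Theorem 4.** *Let $m=2d$ and $q>1$. For $0\le k\le d$, put*
$$\Sigma_k=\operatorname{diag}(q^j:0\le j\le d,\ j\ne k)\otimes I_2.$$
*For $0<k<l<d$, the pair $\{\Sigma_k,\Sigma_l\}$ is exceptional if and only if*
$$1+q^d=q^k+q^l.\tag{6}$$
*This equation has a root $q>1$ whenever $k+l>d$. For every $d\ge4$, there is such a pair with condition number $q^d<4$.*

*Proof.* The Laplace transform for $\Sigma_k$ is $L_k(y)=(1+q^ky)/\prod_{j=0}^d(1+q^jy)$. Put $p_k=(q^d-q^k)/(q^d-1)$. Then $q^k=p_k+(1-p_k)q^d$, so
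$$L_k=p_kL_0+(1-p_k)L_d.$$
Since $\Sigma_0=q\Sigma_d$, we obtain $M_k(s)=(1-p_k+p_kq^s)M_d(s)$. Therefore
$$M_k(s)M_k(-s)=\{1+p_k(1-p_k)(q^s+q^{-s}-2)\}M_d(s)M_d(-s).$$
Thus (5) holds exactly when $p_k+p_l=1$, which is (6). The two matrices have the same smallest eigenvalue and different spectra, so they are not equivalent.

The polynomial $f(q)=1+q^d-q^k-q^l$ satisfies $f(1)=0$, $f'(1)=d-k-l$ and $f(\infty)=\infty$. This gives the root. For $d\ge4$, take $k=2$, $l=d-1$ and $x=4^{1/d}\le\sqrt2$. Then $f(x)=(x-1)(4-x-x^2)/x>0$, so there is a root in $(1,x)$. ∎

For $d=4$, $k=2$ and $l=3$, equation (6) reads $(q-1)(q^3-q-1)=0$. We obtain the exceptional pair
$$\operatorname{diag}(1,q,q^2,q^4)\otimes I_2,\qquad\operatorname{diag}(1,q,q^3,q^4)\otimes I_2,\qquad q^3=q+1.\tag{7}$$

We turn to uniqueness, and first exclude inversion.

**Theorem 5.** *If (5) holds and $\tilde\Sigma\simeq\Sigma^{-1}$, then $\tilde\Sigma\simeq\Sigma$.*

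*Proof.* We may assume $|\Sigma|=1$ and $\tilde\Sigma=\Sigma^{-1}$. Put $\alpha=m/2$ and $\phi(s)=\mathrm E(u^\top\Sigma u)^s$, where $u$ is uniform on the unit sphere of $\mathbb R^m$. Then $\phi$ is entire and $M(s)=\phi(s)\Gamma(\alpha+s)/\Gamma(\alpha)$.

By (1) with one column, $v=\Sigma^{-1/2}u/\|\Sigma^{-1/2}u\|$ has density $(v^\top\Sigma v)^{-\alpha}$. Also $v^\top\Sigma v=1/(u^\top\Sigma^{-1}u)$. Hence $\tilde\phi(s)=\phi(-\alpha-s)$.

Equation (5) now says that $\psi(s)=\log\phi(s)-\log\phi(-\alpha-s)$ has period $\alpha$ on $\mathbb R$. The function $\log\phi$ is convex with bounded derivative, so $\psi'$ has a limit at $+\infty$. Periodicity then forces $\psi$ to be constant. As $\psi(0)=0$, we get $\phi=\tilde\phi$. ∎

The main uniqueness theorem rests on the behavior of (3) as $t\to+\infty$. We need some notation.

Let $\mathcal R$ be the ring of finite sums $A=\sum_\lambda a_\lambda e^{-i\lambda t}$, where the *frequencies* $\lambda$ are real and the $a_\lambda$ belong to the field $\mathbb C((t^{-1/2}))$ of formal series. Least frequencies add under multiplication, and so do greatest frequencies. In particular, $\mathcal R$ is an integral domain. We write $f\sim A$ if, for every $k$, the function $f(t)$ differs by $O(t^{-k})$ from the sum of the terms of $A$ of degree greater than $-k$. Such expansions respect sums and products. They are unique, because a nonzero trigonometric polynomial does not tend to zero.

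Given $0=\lambda_1<\dots<\lambda_r$, let $D$ be the strip $-2<\operatorname{Im}x<2\pi$, cut vertically downward from each $\lambda_j$. We call a holomorphic function $g$ on $D$ *admissible* if:

- it continues analytically across both sides of each cut, away from $\lambda_j$;
- it decays exponentially and uniformly as $\operatorname{Re}x\to\pm\infty$;
- for small $x$ with $-\pi/2<\arg x<3\pi/2$, it has convergent expansions
$$g(\lambda_j+x)=\sum_{k\ge0}c_{jk}x^{k-\alpha_j-1},\qquad c_{j0}\ne0,\quad2\alpha_j\in\{1,2,\dots\}.$$

Put $\hat g(t)=\int_{\mathbb R+i\pi}e^{-itx}g(x)\,dx$. Move the path down to $\operatorname{Im}x=-1$, leaving a clockwise loop around each cut. Watson's lemma for loop integrals [9, Chapter 4] gives
$$\hat g\sim A=\sum_ja_{\lambda_j}e^{-i\lambda_jt},$$
where $a_{\lambda_j}$ is obtained from the expansion at $\lambda_j$ by the substitution
$$x^{-\beta}\longmapsto2\pi e^{-i\pi\beta/2}\,t^{\beta-1}/\Gamma(\beta).\tag{8}$$
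The series $a_{\lambda_j}$ has degree $\alpha_j$. If $2\alpha_j$ is even, it is a polynomial in $t$, and we call it *even*. Otherwise all its exponents lie in $\mathbb Z+\frac12$, and we call it *odd*. Define
$$A^\sharp=\begin{cases}2A-a_0,&a_0\text{ odd},\\ a_0,&a_0\text{ even}.\end{cases}$$

The following lemma turns a relation at one frequency into a relation at all frequencies. Part (b) is modelled on the multiplicativity of the Stokes automorphism in Écalle's resurgence theory [8]. We prove it directly.

**Lemma 6.** *(a) Let $A^{(1)},\dots,A^{(p)}$ arise from admissible functions, and suppose that their coefficients at a common frequency $\omega$ are odd. If $\sum_kP_k(t)a^{(k)}_\omega=0$ for polynomials $P_k$, then $\sum_kP_k(t)A^{(k)}=0$.*

*(b) Let $A,B,\tilde A,\tilde B$ arise from admissible functions. If $a_0b_0=\tilde a_0\tilde b_0$, then $A^\sharp B^\sharp=\tilde A^\sharp\tilde B^\sharp$.*

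*Proof.* (a) Let $g_k$ be the admissible functions, and put $f=\sum_kP_k(-i\,d/dx)g_k$. The substitution (8) turns $-i\,d/dx$ into multiplication by $t$. It is injective on series with exponents in $\mathbb Z+\frac12$. Hence $f$ vanishes near $\omega$, and therefore throughout $0<\operatorname{Im}x<2\pi$. It follows that $\sum_kP_k\hat g_k=\hat f=0$.

(b) Fix an integer $\nu$ exceeding every $\alpha_j+2$ of the four functions. Let $\Pi=\{\operatorname{Re}x\ge0,\ 0\le\operatorname{Im}x\le1\}$. For each of the four functions $g$, we construct a function $v$ with these properties:

1. $v$ is continuous on $\Pi$, holomorphic in its interior, and integrable on $[0,\infty)$.
2. For small $x>0$, $v$ is a convergent series in nonnegative powers of $x^{1/2}$. The termwise map $\mathcal L:x^\gamma\mapsto\Gamma(\gamma+1)(it)^{-\gamma-1}$ sends this series to $(1+it)^{-\nu}a_0$.
3. $\int_0^\infty e^{-itx}v(x)\,dx\sim(1+it)^{-\nu}A^\sharp$.

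If $a_0$ is even, then $(1+it)^{-\nu}a_0$ is a finite linear combination of the $(1+it)^{-k-1}$, $k\ge0$. We take the same combination of the $x^ke^{-x}/k!$.

If $a_0$ is odd, we solve $(1+d/dx)^\nu v=2g$ on the simply connected domain $D$. To do so, apply $f\mapsto e^{-x}\int e^xf$ repeatedly, always choosing the primitive whose exponents at $0$ lie in $\mathbb Z+\frac12$. Each step preserves exponential decay on the right and lowers the order of each singularity by one, up to a logarithm. This proves property 1.

For $\beta\in\mathbb Z+\frac12$, the reflection formula for $\Gamma$ shows that $2\mathcal L$ agrees with (8). Moreover, $\mathcal L$ turns $d/dx$ into multiplication by $it$. This proves property 2.

For property 3, deform $[0,\infty)$ within $D$. The new path runs from $0$ to $-i$ on the right side of the first cut, and then along $\operatorname{Im}x=-1$ with loops around the other cuts. The values of $v$ on the two sides of the first cut are opposite, so the first segment contributes half of a loop. On each loop, integration by parts replaces $(1+it)^\nu v$ by $2g$, with exponentially small boundary terms. The result is $a_0+2(A-a_0)=A^\sharp$.

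Call the four functions so obtained $v_1,\dots,v_4$, and put $w=v_1*v_2-v_3*v_4$, where
$$(v_1*v_2)(x)=x\int_0^1v_1(ux)\,v_2((1-u)x)\,du.$$
Then $w$ has property 1. By the beta integral, $\mathcal L$ turns convolution into multiplication. The hypothesis therefore gives $w=0$ on an interval $(0,\delta)$. By the Schwarz reflection principle, $w=0$ on $\Pi$. Taking the Fourier transform on $[0,\infty)$ and using property 3 proves (b). ∎

**Theorem 7.** *If $\Sigma$ has an eigenvalue of odd multiplicity, then $\Sigma$ belongs to no exceptional pair.*

*Proof.* Assume (5). For $0<\operatorname{Im}x<2\pi$, let $g(x)$ be the value of $-yL'(y)$ at $y=-e^x$, and let $g^*(x)=g(2\pi i-x)$. By (3),
$$\hat g(t)=e^{\pi t}\Gamma(1-it)M(it),\qquad\widehat{g^*}(t)=e^{\pi t}\Gamma(1+it)M(-it).$$
The real singularities of $g$ and $g^*$ are at $-\log\sigma_j$ and $\log\sigma_j$, respectively, and have order $\alpha_j+1$. After real translations, both functions are admissible. Let $A$ and $B$ be the resulting expansions. Their frequencies are $\log(\sigma_1/\sigma_j)$ and $\log(\sigma_j/\sigma_r)$, respectively, with coefficients of degree $\alpha_j$.

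By (5), $AB$ and $\tilde A\tilde B$ differ by a factor $e^{i\lambda t}$. Both have least frequency zero, so
$$AB=\tilde A\tilde B,\qquad a_0b_0=\tilde a_0\tilde b_0.\tag{9}$$
The greatest frequency of $AB$ is $2\log(\sigma_1/\sigma_r)$. Hence if one of the matrices is scalar, so is the other. We assume that neither is.

Put $F=b_0A$ and $G=a_0B$. Then $FG=\tilde F\tilde G$, and $F,G,\tilde F,\tilde G$ all have the same nonzero coefficient $a_0b_0$ at frequency zero. We claim that
$$\{F,G\}\cap\{\tilde F,\tilde G\}\ne\emptyset.\tag{10}$$
In particular, (10) holds if $F+G=\tilde F+\tilde G$, since then $(F-\tilde F)(F-\tilde G)=0$.

*Case 1: both members of $(a_0,b_0)$, or both members of $(\tilde a_0,\tilde b_0)$, are odd.* By symmetry, assume the former. By (9), $\tilde a_0$ and $\tilde b_0$ have the same parity. Lemma 6(b) gives
$$(2A-a_0)(2B-b_0)=\tilde A^\sharp\tilde B^\sharp.$$
The left side has a positive frequency, so $\tilde a_0$ and $\tilde b_0$ cannot both be even. Hence both are odd. Expanding the two sides and using (9) gives $F+G=\tilde F+\tilde G$.

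*Case 2: each of the two pairs has an even member.* Split every element of $\mathcal R$ into its part with integer exponents and its remaining part, marked by the subscripts $e$ and $o$. Then $(AB)_o=A_oB_e+A_eB_o$.

By hypothesis $A_o\ne0$. Let $\omega$ be the least frequency occurring in $A_o$ or $B_o$. Let $\delta,\delta'\in\{0,1\}$ indicate whether it occurs in $A_o$ and in $B_o$, respectively. If $\delta=1$, then $b_0$ is a polynomial. Indeed, otherwise $\omega=0$ and both $a_0$ and $b_0$ would be odd. Likewise, if $\delta'=1$, then $a_0$ is a polynomial.

Thus $(AB)_o$ has no frequency below $\omega$, and its coefficient at $\omega$ is
$$c=\delta\,b_0a_\omega+\delta'a_0b_\omega.$$
If $c=0$, then Lemma 6(a) gives $\delta F+\delta'G=0$, which fails at frequency zero. Hence $\omega$ is the least frequency of $(AB)_o$.

By (9), $(\tilde A\tilde B)_o\ne0$, so $\tilde\Sigma$ also has an eigenvalue of odd multiplicity. The same reasoning applies to it, and gives $\tilde\omega=\omega$ and $\tilde c=c$. A second use of Lemma 6(a) yields
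$$\delta F+\delta'G=\tilde\delta\tilde F+\tilde\delta'\tilde G.$$
Frequency zero shows that $\delta+\delta'=\tilde\delta+\tilde\delta'$. If this number is one, (10) is immediate. If it is two, then $F+G=\tilde F+\tilde G$. This proves (10).

By (10), one of $\tilde A,\tilde B$ equals one of $A,B$ multiplied by a nonzero formal series. These two expansions have the same frequencies, and the degrees of their coefficients differ by a constant. Both lists of degrees sum to $m/2$, so the constant is zero. Therefore $\tilde\Sigma\simeq\Sigma$ or $\tilde\Sigma\simeq\Sigma^{-1}$, and Theorem 5 completes the proof. ∎

**Theorem 8.** *For $m\le9$, the only exceptional pair, up to equivalence of its members, is (7).*

*Proof.* Let $\{\Sigma,\tilde\Sigma\}$ be exceptional. By Theorem 7, all multiplicities of both matrices are even, so $m=2d$ with $d\le4$. By Theorem 5,
$$\tilde\Sigma\not\simeq\Sigma,\qquad\tilde\Sigma\not\simeq\Sigma^{-1}.\tag{11}$$
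The partial fraction expansion of $L$ gives
$$\eta(s):=\frac{M(s)}{\Gamma(s+1)}=\sum_{j=1}^rP_j(s)\sigma_j^s,\qquad\deg P_j=\alpha_j-1.$$
Since $M$ is finite for $s>-d$, the function $\eta$ vanishes at $-1,\dots,-(d-1)$. Write $\bar f(s)=f(-s)$. Then (5) becomes $\eta\bar\eta=\tilde\eta\bar{\tilde\eta}$.

This product determines $\sigma_1/\sigma_r$. It also determines $\mu=\max_j\alpha_j$, because its polynomial degree is $2\mu-2$. Finally, it determines $T\bar T$, where the exponential sum $T$ is the coefficient of $s^{\mu-1}$ in $\eta$.

*Suppose that $\mu\ge2$.* If $\mu\ge3$, or if $\mu=2$ and $T\bar T$ is not constant, then both matrices have at most two distinct eigenvalues. Their multiplicities agree up to order and their ratios agree, which contradicts (11).

If $\mu=2$ and $T\bar T$ is constant, rescale the matrices so that $T$ and $\tilde T$ are constants. After changing the sign of $\tilde\eta$ if necessary, we have $T=\tilde T$. Write $\eta=Ts+S$. The coefficient of $s$ in $\eta\bar\eta$ is $T(\bar S-S)$. Hence the pairs $\{\eta,-\bar\eta\}$ and $\{\tilde\eta,-\bar{\tilde\eta}\}$ have the same sum and the same product. They coincide, which again contradicts (11).

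*Suppose that $\mu=1$.* The constants $P_j=\prod_{k\ne j}(1-\sigma_k/\sigma_j)^{-1}$ alternate in sign. For $d\le2$, the ratio $\sigma_1/\sigma_r$ determines the equivalence class. For $d=3$, the positive exponents of $\eta\bar\eta$ with negative coefficients are the two gaps between consecutive $\log\sigma_j$. These determine the spectrum up to scale and inversion. Hence $d=4$.

Let $x,y,z$ be the consecutive gaps, read in the direction for which $x\le z$. Define $\tilde x,\tilde y,\tilde z$ likewise. The positive exponents of $\eta\bar\eta$ receive

- negative contributions at $x$, $y$, $z$ and $x+y+z$;
- positive contributions at $x+y$ and $y+z$.

Contributions of opposite signs meet only if $z=x+y$. The two largest exponents are $x+y+z$ and $y+z$. Therefore $\tilde x=x$ and $\tilde y+\tilde z=y+z$, and (11) gives $\tilde y\ne y$.

In particular, $z=x+y$ and $\tilde z=x+\tilde y$ cannot both hold. By symmetry, assume $\tilde z\ne x+\tilde y$. The coefficient at $x+\tilde y$ is then positive, so $x+\tilde y=y+z$ and $\tilde z=x$. Consequently, $y+z$ is the only positive exponent with a positive coefficient. The contribution at $x+y$ must then be offset, which forces $z=x+y$ and $\tilde y=2y$. The coefficient at $\tilde y$ is negative, so $2y\in\{x,z\}$. Thus, for some $q>1$,
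$$(x,y,z;\tilde x,\tilde y,\tilde z)=(2,1,3;2,2,2)\log q\quad\text{or}\quad(1,1,2;1,2,1)\log q.$$
Rescale both matrices to have smallest eigenvalue one.

In the first case, $\eta$ and $\tilde\eta$ are polynomials of degree six in $u=q^s$. Both vanish at $q^{-1},q^{-2},q^{-3}$, and $\tilde\eta$ is even in $u$. Hence $\tilde\eta\propto\prod_{j=1}^3(1-q^{2j}u^2)$. Comparing the roots of $\eta\bar\eta$ and $\tilde\eta\bar{\tilde\eta}$ gives
$$\eta\propto\prod_{j=1}^3(1-q^ju)(1+q^{\varepsilon_jj}u),\qquad\varepsilon_j=\pm1.$$
The polynomial $\eta$ has no linear term, so $\sum_j(q^{\varepsilon_jj}-q^j)=0$. Thus every $\varepsilon_j=1$ and $\eta\propto\tilde\eta$, a contradiction.

In the second case, the pair is $\{\Sigma_1,\Sigma_2\}$ or $\{\Sigma_2,\Sigma_3\}$ in the notation of Theorem 4. The former violates (6), because $1+q^4>q+q^3>q+q^2$. The latter gives (7). ∎

Theorems 4, 7 and 8 give the main result.

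**Corollary 9.** *Let $W\sim\mathcal{EW}_m(2,\Sigma;h)$. The distribution of $\ell_1/\operatorname{tr}W$ determines the spectrum of every $\Sigma>0$ up to a factor if and only if $m$ is odd or $m\le6$.*

This result has a geometric form. Project the ellipsoid $\{x:x^\top\Sigma^{-1}x\le1\}$ orthogonally onto a uniformly distributed two-dimensional subspace. Let $e^\zeta\ge1$ be the ratio of the axes of the resulting ellipse.

**Corollary 10.** *Put $w=(\ell_1-\ell_2)/(\ell_1+\ell_2)$. Then*
$$\frac{d\mathbb U_\Sigma}{d\mathbb U_{I_m}}=\mathrm E_\zeta\Lambda(w,\zeta),\qquad\Lambda(w,\zeta)=\frac1\pi\int_0^\pi(\cosh\zeta+w\sinh\zeta\cos\varphi)^{-m}d\varphi.\tag{12}$$
*Two non-similar ellipsoids in $\mathbb R^m$ with the same distribution of $\zeta$ exist if and only if $m$ is even and $m\ge8$.*

*Proof.* Under normality, $X=\Sigma^{1/2}H_1S^{1/2}$, where $H_1$ is uniform on the Stiefel manifold $V_{2,m}$ and $S\sim W_2(m,I_2)$ is independent of $H_1$. The eigenvalues of $C=H_1^\top\Sigma H_1$ have ratio $e^{2\zeta}$.

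Given $C$, the matrix $X^\top X=S^{1/2}CS^{1/2}$ has the eigenvalues of $C^{1/2}SC^{1/2}\sim W_2(m,C)$. Applying (2) in dimension two with $m$ degrees of freedom gives (12).

The coefficient of $w^{2j}$ in (12) is a positive multiple of $\mathrm E(\cosh^{-m}\zeta\,\tanh^{2j}\zeta)$. These moments determine the distribution of the bounded variable $\zeta\ge0$. Hence that distribution and $\mathbb U_\Sigma$ determine each other, and Corollary 9 applies. ∎

## 4. Lower bounds for estimation of the spectrum

Let $\theta(\Sigma)$ be the vector of ordered logarithms of the eigenvalues of $\Sigma/|\Sigma|^{1/m}$. Suppose that we observe all eigenvalues of $N$ independent copies of $W$, but no eigenvectors. For $K>1$, define
$$R_N=\inf_{\hat\theta}\ \sup_h\ \sup_{\Sigma:\ \sigma_1/\sigma_r\le K}\mathrm E\|\hat\theta-\theta(\Sigma)\|.$$
The lower bounds below use Le Cam's two-point method [7] with moment matching, as in the theory of finite mixtures; see Wu and Yang [20].

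**Theorem 11.** *Fix $m\ge2$, $n\ge2$ and $K>1$. There are positive constants $c$ and $C$, independent of $N$, such that the following hold.*

1. *If $n\ge3$, then $cN^{-1/(2m)}\le R_N\le CN^{-1/(2m)}$.*
2. *If $n=2$, then $R_N\ge cN^{-1/(4m-4)}$. If in addition $m$ is odd or $m\le6$, then $R_N\to0$.*
3. *If $n=2$, $m\ge8$ is even and $K\ge4$, then $R_N\ge c$ for all $N$.*

*The lower bounds remain valid when $h$ is restricted to the $t$ family $\{h_\rho:\rho>0\}$.*

*Proof.* For any two matrices in the parameter set, Le Cam's inequality and Theorem 3 give
$$R_N\ge\tfrac12\|\theta(\Sigma)-\theta(\tilde\Sigma)\|\,\{1-\mathrm{TV}(\mathbb U_\Sigma^N,\mathbb U_{\tilde\Sigma}^N)\}.\tag{13}$$
Only $t$ generators are used here. Part 3 follows from (13) and Theorem 4.

For the other lower bounds, take $\Sigma=\operatorname{diag}(e^{\varepsilon\theta_j})$ and $\tilde\Sigma=\operatorname{diag}(e^{\varepsilon\tilde\theta_j})$. Here $\theta$ and $\tilde\theta$ are bounded ordered vectors with sum zero, at a fixed positive distance from each other. The densities (2) are bounded below for small $\varepsilon$. If they differ uniformly by $O(\varepsilon^p)$, their $\chi^2$ divergence is $O(\varepsilon^{2p})$. Taking $\varepsilon$ to be a small multiple of $N^{-1/(2p)}$ in (13) then gives $R_N\ge cN^{-1/(2p)}$.

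*Part 2.* Fix an $(m-2)$-dimensional sphere in the set $\{\theta_1>\dots>\theta_m,\ \sum_j\theta_j=0\}$. For each $\varepsilon$, the Borsuk–Ulam theorem gives antipodal points $\theta,\tilde\theta$ at which the $m-2$ moments $\mathrm E\zeta^2,\dots,\mathrm E\zeta^{2m-4}$ agree. We have $\zeta=O(\varepsilon)$ uniformly. The kernel $\Lambda$ is even in $\zeta$ and smooth on $[0,1]\times[-1,1]$. Taylor's formula in (12) therefore allows $p=2m-2$.

If $m$ is odd or $m\le6$, the map from $\theta(\Sigma)$ to the distribution function of $w$ in $L^2[0,1]$ is injective by Corollary 9. It is continuous on a compact set, so its inverse is uniformly continuous. The minimum distance estimator based on the empirical distribution function is thus uniformly consistent.

*Part 1, lower bound.* Take $\theta$ and $\tilde\theta$ to be the roots of two monic real-rooted polynomials of degree $m$, with root sum zero, that differ only in their constant terms. All symmetric polynomials of degree less than $m$ agree at these two vectors. The density (2) is a smooth symmetric function of $\varepsilon\theta$, with derivatives bounded uniformly in $U$. Hence we may take $p=m$.

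*Part 1, upper bound.* Normalize $|\Sigma|=1$ and write
$$P_b(y)=|I_m+y\Sigma|=1+b_1y+\dots+b_{m-1}y^{m-1}+y^m.$$
The parameter $b$ ranges over a compact subset $\mathcal K$ of the open positive orthant. Formula (3) with $L=P_b^{-1/2}$ defines $M_b(it)$ on the whole orthant, analytically in $b$ and $t$. Put
$$\Phi_b(s,t)=M_b(is)M_b(it)M_b(-is-it).$$
We claim that there are a finite set $Z\subset\mathbb R^2$ and a constant $c'>0$ such that
$$\max_Z|\Phi_b-\Phi_{b'}|\ge c'\|b-b'\|,\qquad b,b'\in\mathcal K.\tag{14}$$

Suppose not, and fix a dense sequence in $\mathbb R^2$. For each $k$, there are $b^{(k)}\ne b'^{(k)}$ violating (14) with $c'=1/k$ on the first $k$ points. Pass to a subsequence along which both parameters and the unit vector in the direction of their difference converge. By Theorem 1 and Corollary 2 with $n=3$, the two parameters have the same limit $b$. Hence the derivative of $\Phi_b$ in some unit direction $\dot b$ vanishes identically.

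Near zero, $\psi(t)=\dot M(it)/M(it)$ therefore satisfies (4). It follows that $\dot M(it)=\gamma\,it\,M(it)$ for a constant $\gamma$. By (3) and uniqueness of the Mellin transform, $\dot L=\gamma yL'$, that is, $\dot P=\gamma yP_b'$. The coefficient of $y^m$ gives $\gamma=0$. Thus $\dot b=0$, a contradiction. This proves (14).

For $b\in\mathcal K$, we have $\Phi_b(s,t)=\mathrm E(J_{11}^{is}J_{22}^{it}J_{33}^{-is-it})$, with $J$ as in Theorem 1. After averaging over $O(n)$, this is the expectation of a known function of $U$ bounded by one. Estimate these expectations on $Z$ by sample means, and fit $\hat b\in\mathcal K$ by minimum distance. Then (14) gives $\mathrm E\|\hat b-b\|=O(N^{-1/2})$, uniformly in $b$ and $h$.

On bounded sets of monic real-rooted polynomials of degree $m$, the ordered roots are Hölder functions of the coefficients with exponent $1/m$ [10, Appendix A]. Jensen's inequality completes the proof. ∎

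We have $4m-4>2m$ exactly when $m>2$. Thus, whenever a rank-two elliptical Wishart matrix is singular, its minimax rate is strictly slower than the rate for any $n\ge3$.

These lower bounds concern uniformity in the generator, and the infimum in Theorem 3 is not attained for an exceptional pair. Indeed, for fixed $h$, the joint Mellin transform of the two diagonal entries of $X^\top X$ is $M(is)M(it)$ times a function of $s+t$. Equality of $\mathbb P_{\Sigma,h}$ and $\mathbb P_{\tilde\Sigma,\tilde h}$ would therefore make the function $\psi$ of Corollary 2 linear.

## 5. Numerical example

We check the pair (7), where $q=1.324718\ldots$, without using the mixture identity of Theorem 4. Averaging $1/J_{22}$ over rotations gives, for every generator,
$$\mathrm E\frac{\ell_1+\ell_2}{\sqrt{\ell_1\ell_2}}=1+M(1)M(-1).$$
For $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_4)\otimes I_2$ with distinct $\sigma_j$, the variable $Q$ is hypoexponential [13, Chapter 5], and
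$$M(1)=\sum_j\sigma_j,\qquad M(-1)=\sum_j\frac{\sigma_j^2\log\sigma_j}{\prod_{k\ne j}(\sigma_j-\sigma_k)}.$$
Table 1 lists these values, simplified with $q^3=q+1$. The spherical case is included for comparison.

**Table 1.** Moments for $m=8$ and $n=2$.

| Eigenvalues (each taken twice) | $M(1)$ | $M(-1)$ | $1+M(1)M(-1)$ |
|---|---|---|---|
| $1,q,q^2,q^4$ | $q^7\approx7.1592$ | $\dfrac{q^6(3-2q)\log q}{q^2+1}\approx0.19338$ | $2.3845$ |
| $1,q,q^3,q^4$ | $q^3(q+2)\approx7.7290$ | $\dfrac{q^2\log q}{q^2+1}\approx0.17913$ | $2.3845$ |
| $1,1,1,1$ | $4$ | $1/3$ | $2.3333$ |

The first two entries of the last column are exactly equal, because $q^8(3-2q)=q+2$.
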